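Claude

*Autonomous unpublished manuscript*

UDC 519.3

# ON CONVERGENCE OF THE WHOLE SEQUENCE IN POLYAK'S METHOD FOR EXTREMAL PROBLEMS

**Abstract.** For continuous quasiconvex problems in Hilbert space satisfying an interior point condition, Polyak's method with vanishing nonsummable steps $\lambda_n$ has a feasible minimizing subsequence. We determine when the whole sequence is asymptotic to a feasible minimizing sequence. In dimension at most three this always holds. For nonincreasing steps, it holds for all such problems if and only if $\lambda_n=O(n^{-1/2})$ in finite dimension at least four, and if and only if $\lambda_n=o(n^{-1/2})$ in infinite dimension. For problems that have a solution, the exponent $1/2$ becomes $1/4$. In infinite dimension we also give an exact criterion for nonmonotone steps.

---

The best iterate of the subgradient method is much better understood than the sequence itself. The main theorem of B. T. Polyak ⁽¹⁾ needs neither bounded sets nor the existence of a solution, but it concerns only a subsequence. The results on the whole sequence that are known to us use boundedness or square-summable steps ⁽²⁻⁵⁾, or else treat a convex Lipschitz functional with no functional constraint ⁽⁶⁻⁸⁾.

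In this note we keep the assumptions of ⁽¹⁾ on the problem and find step lengths for which the subsequence can be replaced by the whole sequence. We then show that for nonincreasing steps, and in infinite dimension for arbitrary steps, these conditions cannot be weakened, even for convex Lipschitz problems.

Let $E$ be a real Hilbert space. We minimize $f$ on $Q=Q_1\cap Q_2$, where $Q_1=\{x:g(x)\le0\}$. Throughout, **$f$ and $g$ are continuous and quasiconvex, and $Q_2$ is a closed convex set that meets the interior of $Q_1$.** The method of ⁽¹⁾ is

$$x^{n+1}=P_{Q_2}(x^n+\lambda_nv^n),\qquad \|v^n\|=1,\tag{1}$$

$$\lambda_n>0,\qquad\lambda_n\to0,\qquad\sum\lambda_n=\infty.\tag{2}$$

Here $v^n$ is any supporting vector: $(v^n,x-x^n)\ge0$ on the set $\{x:f(x)\le f(x^n)\}$ if $x^n\in Q_1$, and on the set $\{x:g(x)\le g(x^n)\}$ otherwise. We consider infinite sequences (1).

Put $f^*=\inf_Qf$ and $S_\alpha=\{x\in Q:f(x)\le\alpha\}$, and let $\rho$ denote distance. We say that the method *converges fully* if

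$$\lim_{n\to\infty}\rho(x^n,S_\alpha)=0\quad\text{for every }\alpha>f^*.\tag{3}$$

By a diagonal argument, this is equivalent to the existence of $y^n\in Q$ with $\|x^n-y^n\|\to0$ and $f(y^n)\to f^*$.

We distinguish two classes of problems.

- *Class I* consists of all problems above. For it put $\nu=1/2$ and $R_m=1+\sum_{k<m}\lambda_k$.
- *Class II* consists of those having a solution. For it put $\nu=1/4$ and $R_m=(1+\sum_{k<m}\lambda_k^2)^{1/2}$.

For either class and $c>0$ define

$$\omega(c)=\limsup_{m\to\infty}\ \sup_{n\ge m}\ \sum_{k=m}^{n-1}\lambda_k\Big(\lambda_k-\frac c{R_m}\Big)\in[0,\infty].$$

**Theorem 1.** *For a problem of either class and any $x^0$, the method (1), (2) converges fully in each of the following cases:*

*a) $\dim E\le3$;*

*b) $\omega(c)=0$ for all $c>0$;*

*c) $\dim E<\infty$ and $\omega(c)\to0$ as $c\to\infty$.*

**Proof.** Fix $\alpha>f^*$ and put $C=\{x\in Q_1:f(x)\le\alpha\}$, $S=C\cap Q_2=S_\alpha$. Both sets are closed and convex. Move a point of $Q$ at which $f<\alpha$ slightly toward a point of $Q_2$ interior to $Q_1$. This gives $\tilde x\in Q_2$ and $r>0$ such that the ball $B(\tilde x,r)$ lies in $C$.

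Let $k\ge1$ and $x^k\notin S$. Then $(v^k,x-x^k)\ge0$ on $C$. If $y\in Q_2$ and $B(y,r')\subset C$, it follows that $(v^k,y-x^k)\ge r'$, and

$$\|x^{k+1}-y\|^2-\|x^k-y\|^2\le\lambda_k^2-2\lambda_k(v^k,y-x^k)\le\lambda_k(\lambda_k-2r').\tag{4}$$

Taking $y=\tilde x$ and summing, we see from (2) that the sequence visits $S$ infinitely often. Up to here the argument is that of ⁽¹⁾.

Suppose $x^n\notin S$, and let $m<n$ be the index of the last visit. Then $m\to\infty$ as $n\to\infty$. Let $y_0\in Q_2$, $B(y_0,r)\subset C$, $\|y_0-x^m\|\le d$ and $0<\delta\le d$. The point $y=x^m+(\delta/d)(y_0-x^m)$ belongs to $S$, and $B(y,\delta r/d)\subset C$. Since $\|x^{m+1}-y\|\le\delta+\lambda_m$, inequality (4) gives

$$\rho^2(x^n,S)\le(\delta+\lambda_m)^2+\sum_{k=m+1}^{n-1}\lambda_k\Big(\lambda_k-\frac{2\delta r}d\Big).\tag{5}$$

Next, $\|x^m\|=O(R_m)$. In class I this follows from $\|x^{k+1}-x^k\|\le\lambda_k$, $k\ge1$. In class II a solution $x^*$ satisfies $(v^k,x^*-x^k)\ge0$ for all $k\ge1$, so that $\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2+\lambda_k^2$. Hence for $\delta\le1$ we may take $y_0=\tilde x$ and $d=KR_{m+1}$ with a constant $K\ge1$. We obtain

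$$\limsup\rho^2(x^n,S)\le\delta^2+\omega(2\delta r/K).\tag{6}$$

Letting $\delta\to0$ proves b).

In case c) we may assume $R_m\to\infty$, since otherwise $\sum\lambda_k^2<\infty$ and b) applies. Let $W$ be the recession cone of $S$. It lies in the recession cones of $C$ and $Q_2$, so any point of $\tilde x+W$ can serve as $y_0$. As $\|x\|\to\infty$ in $S$, all limit points of $x/\|x\|$ belong to $W$. By compactness of the sphere, $\rho(x,\tilde x+W)=o(\|x\|)$. Thus $d=KR_{m+1}$ is admissible for every $K>0$ once $m$ is large. Letting first $K\to0$ and then $\delta\to0$ in (6) proves c).

Case a) is proved in Section 1. ∎

In the opposite direction we have the following result, proved in Sections 2 and 3.

**Theorem 2.** *Fix one of the two classes and a sequence (2). Suppose that either*

*a) $\dim E=\infty$ and $\omega(c)>0$ for some $c>0$; or*

*b) $\dim E\ge4$, the $\lambda_n$ are nonincreasing, and $\sup n^\nu\lambda_n=\infty$.*

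*Then the class contains a problem with $Q_2=E$, convex Lipschitz $f$ and $g$, $g(0)<0$ and $f^*=0$, for which some sequence (1) satisfies*

$$\limsup\rho(x^n,Q)>0,\qquad\limsup f(x^n)>f^*.$$

*Every $v^n$ is a normalized negative subgradient, and no $x^n$ is a solution. In case b) for class II, the problem can also be taken well posed: $x\in Q$ and $f(x)\to f^*$ imply that the distance from $x$ to the solution set tends to zero.*

Thus in infinite dimension the condition $\omega\equiv0$ is necessary and sufficient for arbitrary steps (2). For monotone steps every dimension is covered.

**Theorem 3.** *Let the steps (2) be nonincreasing. The method converges fully for every problem of the given class in $E$, every $x^0$ and every choice of supporting vectors if and only if the following condition holds.*

| | Class I | Class II |
|---|---|---|
| $\dim E\le3$ | no condition | no condition |
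| $4\le\dim E<\infty$ | $\lambda_n=O(n^{-1/2})$ | $\lambda_n=O(n^{-1/4})$ |
| $\dim E=\infty$ | $\lambda_n=o(n^{-1/2})$ | $\lambda_n=o(n^{-1/4})$ |

*Sufficiency does not require monotonicity.*

**Proof.** The quantity $R_m\sup_{k\ge m}\lambda_k$ is bounded if $\lambda_n=O(n^{-\nu})$, and tends to zero if $\lambda_n=o(n^{-\nu})$. Accordingly $\omega(c)=0$ for large $c$ or for all $c$, and Theorem 1 applies. Necessity in the second row is Theorem 2b).

For the third row, suppose $n^\nu\lambda_n\ge a>0$ for infinitely many $n$. For these $n$ put $m=\lceil n/2\rceil$. Monotonicity gives $\lambda_nR_m\ge a^2/2$ in both classes. With $c=a^2/4$, the sum in the definition of $\omega$ is at least $(n-m)\lambda_n^2/2\ge a^2/5$ for large $n$. So Theorem 2a) applies. ∎

We note some special cases and compare them with earlier work. If $f$ is uniformly continuous, (3) gives $f(x^n)\to f^*$. If $g$ is uniformly continuous, it gives $\max\{g(x^n),0\}\to0$.

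If the sets $S_\alpha$ are bounded for $\alpha$ near $f^*$, then (5) with constant $d$ proves (3) under (2) alone. This is the classical situation, and examining the iterates after their last visit to a level set is a standard device there ⁽²⁾. If $\sum\lambda_n^2<\infty$, then $\omega\equiv0$. For such steps and solvable problems, weak convergence of projected subgradient methods was studied by Ya. I. Alber, A. N. Iusem and M. V. Solodov ⁽³⁾ and by K. C. Kiwiel ⁽⁴⁾. The paper ⁽⁴⁾, which treats quasiconvex functionals in Hilbert space and also the rule (2), is the closest to our setting. The last-iterate estimates in ⁽⁶⁻⁸⁾ concern $Q_1=E$ and lose at most a logarithm against the best iterate. Theorem 2 shows that with one functional constraint convergence itself can fail, for steps decreasing like a power of $n$.

Theorem 2 of ⁽¹⁾, stated there without proof, asserts that on a well-posed problem $x^n$ approaches the solution set under (2) alone. It is true in the two cases singled out in ⁽¹⁾, where the sets $S_\alpha$ are bounded, and in each case of our Theorem 1. Without a further hypothesis it fails already in $\mathbb R^4$ with $\lambda_n=(n+1)^{-1/5}$, by Theorem 2b).

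In the examples below, the use of a new coordinate at each step goes back to ⁽⁹⁾ and was adapted to the last iterate in ⁽⁶⁾. Drift caused by oscillation between two nearly opposite affine functions is used in ⁽⁸⁾.

## 1. Spaces of dimension at most three

We prove Theorem 1a) in the notation of the proof above. After adding dummy coordinates we may assume $E=\mathbb R^3$. Suppose $\rho(x^n,S)\ge\varepsilon>0$ for infinitely many $n$, and let $m$ be the corresponding last visits. By (5) with constant $d$, the points $x^m$ have no bounded subsequence. We may therefore assume that $x^m/\|x^m\|\to w\in W$.

Fix such a pair $m,n$ so large that $(w,\tilde x-x^m)\le-1$ and

$$\delta:=\sup_{k\ge m}\lambda_k<\min\{1,\ r/20,\ \varepsilon/10\}.$$

Choose orthonormal coordinates $(a,b,z)$ with origin $x^m$ in which $w=(1,0,0)$ and $\tilde x=(-A,D,0)$, where $A\ge1$, $D\ge0$. Then $S$ contains the half-strip

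$$T=\{a\ge0,\ 0\le b\le D,\ z=0\}$$

and the ray $L=\tilde x+\mathbb R_+w$. The set $C$ contains the $r$-neighborhood of $L$. We show by induction that $H_k:=\rho(x^k,T)\le10\delta$ for $m<k\le n$, which is a contradiction.

Clearly $H_{m+1}\le\delta$. Let $k<n$ and suppose $H_i\le10\delta$ for $m<i\le k$. Below, $i$ runs over these indices, and $v^i=(v_a^i,v_b^i,v_z^i)$.

Since $w$ is a recession direction of $C$ and of $Q_2$, we have $v_a^i\ge0$, and projection onto $Q_2$ does not decrease $a$. So $a_{i+1}\ge a_i+\lambda_iv_a^i$, whence

$$a_i\ge-\delta,\qquad\sum_{i:\,a_i<0}\lambda_iv_a^i\le2\delta.\tag{7}$$

The point of $L$ nearest to $x^i$ is thus $y^i=(a_i,D,0)$. As $x^i\notin C$ and $|z_i|\le r/2$, we have $|D-b_i|>r/2$. The coordinate $b$ starts from $0\le D$ and changes by at most $\delta$ per step. Hence $b_i<D-r/2$, and $\rho(x^i,L)\le2(D-b_i)$.

Put $\sigma_i=(v^i,y^i-x^i)=v_b^i(D-b_i)-v_z^iz_i$. Since $\sigma_i\ge r$, we have $0<v_b^i(D-b_i)\le2\sigma_i$. The first inequality in (4) now gives

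$$\rho(x^{i+1},L)\le\rho(x^i,L)-\frac{\lambda_i\sigma_i}{2\rho(x^i,L)}\le\rho(x^i,L)-\frac{\lambda_iv_b^i}8 .$$

The decreasing quantity $\rho(x^i,L)-D$ is at most $\delta$ for $i=m+1$ and is always at least $-b_i$. Consequently

$$b_i\ge-\delta,\qquad\sum_{i:\,b_i<0}\lambda_iv_b^i\le9\delta.\tag{8}$$

In (7) and (8) the last term of the sum has been bounded separately by $\delta$.

Since $T\subset Q_2$, we have $H_{i+1}\le\rho(x^i+\lambda_iv^i,T)$. For $b\le D$, the squared distance to $T$ is $a_-^2+b_-^2+z^2$, where $a_\pm=\max\{\pm a,0\}$. Adding $\lambda_iv^i$ increases neither $a_-$ nor $b_-$. If $|z_i|<2\delta$, we therefore get $H_{i+1}\le4\delta$.

If $|z_i|\ge2\delta$, the support inequality at $((a_i)_+,(b_i)_+,0)\in T$ gives $v_z^iz_i\le v_a^i(a_i)_-+v_b^i(b_i)_-$. Hence

$$H_{i+1}\le H_i+\frac{\lambda_i}{2\delta}\big(v_a^i(a_i)_-+v_b^i(b_i)_-\big).$$

By (7) and (8) these increments total at most $11\delta/2$. So $H_{k+1}\le4\delta+11\delta/2<10\delta$. ∎

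## 2. Counterexamples in infinite dimension

**Rules of construction.** Here and in Section 3 the problem and the sequence are built together, in stages $j=1,2,\dots$. At any moment the current $f$ and $g$ are maxima of finitely many convex functions, called *pieces*, with Lipschitz constant at most 3. A step follows a normalized negative subgradient of a largest piece of $g$ if $g(x^k)>0$, and of a largest piece of $f$ otherwise. In the latter case we shall always have $f(x^k)>0$. Pieces are adjoined under two rules.

1. A new piece $G$ of $g$ is nonpositive at all points from which a step has been made. Also $G(0)\le-\gamma_0$, where $\gamma_0>0$ is fixed.
2. A function $\varphi$ is adjoined to $f$ in the form $\varepsilon\varphi$. The weight $\varepsilon\in(0,1]$ is so small that $\varepsilon|\varphi|\le1/j$ at $0$ and at all iterates obtained so far, and $\varepsilon\varphi\le f$ wherever an $f$-step has been made.

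At the end, let $g$ be the supremum of all its pieces and put $Q=\{g\le0\}$. Let $f$ be the supremum of all its pieces and of $\rho(\cdot,Q)$. These functionals are finite, convex and Lipschitz, with $f\ge0$ and $g(0)<0$.

Later pieces change neither the feasibility of an iterate from which a step has been made nor the value there of the functional used. So every step is a subgradient step for the final problem. It remains in each construction to show that $f^*=0$ and that every stage has an iterate at least a fixed distance from $Q$. Then $\limsup f(x^n)>0$, and no iterate is a solution.

We write $h(t)=t^2/2$ for $|t|\le1$ and $h(t)=|t|-1/2$ otherwise.

**Proof of Theorem 2a).** Fix $\tau\in(0,1/2]$ with $\tau<\omega(c)$. Necessarily $\sum\lambda_k^2=\infty$, so $R_m\to\infty$. There are arbitrarily large $m$, and $n>m$, such that with $\eta=c/R_m$

$$\sum_{k=m}^{l-1}\lambda_k^2\ge\eta\sum_{k=m}^{l-1}\lambda_k\quad(m\le l\le n),\qquad\tau\le\sum_{k=m}^{n-1}\lambda_k^2\le2\tau.\tag{9}$$

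Indeed, take a sum exceeding $\tau$ in the definition of $\omega(c)$. Delete its longest initial segment with nonpositive sum, and stop as soon as the remaining squares add up to at least $\tau$. Since $R_m$ increases and $\lambda_k\to0$, this gives (9).

Put $\gamma_0=c/4000$ and begin with $x^0=0$, $f\equiv-1$, $g\equiv-\gamma_0$. A *new vector* is a unit vector orthogonal to all vectors used so far. The iterates lie in the span of the vectors used, and the pieces depend only on the projection onto that span. Each stage starts at an index $k_0$ at which $f\le0$ and $g\le0$, and uses a pair (9) with $m$ sufficiently large.

*Moving away from the origin.* In class I take a new vector $e$, put $\ell=\sum_{k=k_0}^{m-1}\lambda_k$, and adjoin $\varphi=\ell-(e,x)$. The steps $k_0,\dots,m-1$ then go along $e$.

In class II take a new vector $e_k$ at each of these steps and adjoin $\varphi=a_k-(e_k,x)$, where $a_k=\min\{\lambda_k,2^{-k}\gamma_0/20\}$. Step $k$ then goes along $e_k$.

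Put $p=x^m$. In both classes, for large $m$, we have $\|p\|\ge\max\{1,R_m/2\}$ and $\|p\|>\|x^k\|$ for all $k<m$.

*Leaving the feasible set.* Take new vectors $e',e_m,\dots,e_{n-1}$, and let $P$ be the projection onto the span of $e_m,\dots,e_{n-1}$. Put

$$u=\frac{e'-p/\|p\|}{\sqrt2},\qquad b=\frac\eta{1024},\qquad\mu=\frac\eta{4\tau},$$

$$G(x)=\gamma-b(u,x-p)+\mu h(\|Px\|)+\max\{0,-(e_m,x),\dots,-(e_{n-1},x)\}.$$

For large $m$ we have $b,\mu\le1/2$. For $k<m$ we have $Px^k=0$ and $(u,x^k-p)>0$. Also $G(0)\le\gamma-c/(2048\sqrt2)$. So $G$ satisfies rule 1 for small $\gamma>0$, and we adjoin it.

Starting from $y^m=0$, write $x^k=p+t_ku+y^k$ with $t_k=b\sum_{i=m}^{k-1}\lambda_i$, and for $m\le k<n$ take

$$v^k=bu-\mu y^k+\beta_ke_k,\qquad\beta_k=(1-b^2-\mu^2\|y^k\|^2)^{1/2}.$$

Then $y^{k+1}=(1-\mu\lambda_k)y^k+\lambda_k\beta_ke_k$. By (9), $\mu\sum_{i=m}^{n-1}\lambda_i\le1/2$ and $t_k\le1/2$. Induction gives $\|y^k\|\le1$, $1/2\le\beta_k\le1$, and

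$$\lambda_i/4\le(e_i,y^k)\le\lambda_i\quad(m\le i<k),$$

while the other coordinates of $y^k$ vanish. Hence $-v^k\in\partial G(x^k)$. By (9),

$$G(x^k)=\gamma-bt_k+\frac\mu2\|y^k\|^2\ge\gamma+\Big(\frac{\mu\eta}{32}-b^2\Big)\sum_{i=m}^{k-1}\lambda_i>0 .$$

The earlier pieces of $g$ are nonpositive at $x^k$, because the projection of $x^k$ onto the earlier span lies on the segment $[0,p]$. So these are steps of the method.

Put $\delta=\sqrt\tau/8$, so that $\|y^n\|\ge2\delta$. If $\|x-x^n\|\le\delta$, then

$$G(x)\ge-b(t_n+\delta)+\mu\delta^2/2\ge-\eta/1024+\eta/512>0.$$

Thus $\rho(x^n,Q)\ge\delta$, and $\delta$ does not depend on the stage.

*Returning.* There is a point at which all current pieces are negative. In class II take $2\sum a_ke_k$, summed over the pieces adjoined so far; its norm is at most $\gamma_0/5$. In class I take the corresponding point of the previous stage (initially $0$), and add $(\ell+1)e$ and a large multiple of $e'$.

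Continue the method on the current problem. By (4) with $\alpha=0$, it reaches a point with $f\le0$, $g\le0$ in finitely many steps. Until then the piece in use is positive, so its subgradients are nonzero. The next stage starts at the first such point.

In the final problem the starting point of stage $j$ is feasible, and $f\le1/j$ there. Hence $f^*=0$. In class II the point $\sum a_ke_k$, summed over all pieces adjoined to $f$, is a solution. ∎

## 3. Counterexamples in dimension four

**Proof of Theorem 2b).** It suffices to treat $E=\mathbb R^4$, since the functionals can be composed with an orthogonal projection. Denote the coordinates by $(t,y,s,z)$ and the coordinate vectors by $e_t,e_y,e_s,e_z$. With $\theta_j=3^{-j}$ put

$$w_j=e_t\cos\theta_j+e_y\sin\theta_j,\qquad u_j=e_t\sin\frac{\theta_j}2-e_y\cos\frac{\theta_j}2 .$$

Then

$$(u_j,w_j)=-\sin\frac{\theta_j}2<0,\qquad(u_i,w_j)>0,\quad(w_i,w_j)>0\quad(i<j).\tag{10}$$

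Each stage uses a large index $n$ with $n^\nu\lambda_n\ge k^\nu\lambda_k$ for all $k\le n$. Write $\lambda=\lambda_n$. Along such indices $n^\nu\lambda\to\infty$, and hence $n\lambda^2\to\infty$. From $\lambda\le\lambda_k\le(n/k)^\nu\lambda$ we get, for large $n$,

$$\lambda\le\lambda_k\le1.01\lambda\quad(0.99n\le k\le n),\qquad\sum_{k\le n}\lambda_k\le3n\lambda.\tag{11}$$

Take $\gamma_0=1$ and begin with $g=-1-t$. Begin with $f=-t$ in class I and $f=\max\{-t,h(s)\}$ in class II. Every piece other than $h(s)$ will be a maximum of finitely many affine functions, and we always use the gradient of an active one. The directions of these gradients will depend only on the integers $j,n$. So all steps lie in a countable set that does not depend on $x^0$. We choose $x^0=s_0e_s$ with $s_0$ outside a countable set, so that $s_k\ne0$ for all $k$. In class II this ensures $f(x^k)>0$.

Let stage $j$ start at index $k_0$, and write $w=w_j$, $u=u_j$. Call the pieces already present, except $h(s)$, *old*. Each of them decreases at least linearly in the direction $w$. This is clear for the initial pieces, and follows from (10) for those defined below. The letter $K$ denotes constants that may depend on $j$ and on the earlier stages, but not on $n$.

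*Moving away from the origin.* Adjoin to $f$ the function

$$\varphi=1+\sum_{k\le n}\lambda_k-(w,x-x^{k_0})\quad\text{in class I},$$

$$\varphi=|s|-\sigma(w,x),\quad\sigma=\frac1{10\sqrt n},\quad\text{in class II}.$$

In class I we have $\varphi(x^k)>0$ for $k_0\le k\le n$, and we put $\kappa=1/200$. In class II we have $|\varphi(x)|\le2\|x\|$, so the weight can be chosen independent of $n$ and at most $1/200$; we denote it by $\kappa$. Run the method provisionally up to index $n$.

Call a step *new* if it uses $\varphi$ or $h(s)$. A new step advances by some $d_k\ge0$ along $w$. In class II it also moves $s$ toward zero, possibly crossing it, by an amount between $2\lambda_k/3$ and $\lambda_k$. It changes nothing else. Let $D_k$ be the total advance in the new steps of this stage before index $k$. Fix $k_1\ge k_0$ with $\lambda_{k_1}\le\kappa/2$. Call step $k$ *regular* if it is new, $k\ge k_1$, and, in class II, $|s_k|<\kappa$.

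Choose $q\in\mathbb R_+w$ so that all old pieces are nonpositive within distance 2 of the ray $q+\mathbb R_+w$. Let $V_k$ be the distance from $x^k$ to the segment $q+D_kw+[-\kappa/2,\kappa/2]e_s$. For $k\ge k_1$ there are three possibilities.

- A regular step does not increase $V_k$.
- A step using an old piece decreases $V_k^2$ by at least $\lambda_k$. Indeed, that piece is positive at $x^k$ and nonpositive on the unit ball about the nearest point of the segment, so the computation (4) applies with $r'=1$.
- An irregular new step decreases $V_k^2$ by at least $\kappa\lambda_k/3$.

Consequently

$$\|x^k-D_kw\|\le K,\qquad\sum_{\text{irregular}}\lambda_k\le K.\tag{12}$$

The first bound shows that no old piece is used once $D_k$ exceeds some constant. The second shows that a regular step then occurs before $D_k$ has grown by another constant. All later steps are regular too, since new steps preserve the inequality $|s|<\kappa$. Thus step $k$ is regular whenever $D_k\ge K$. Also, the number of irregular steps is at most $K/\lambda=o(n)$.

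In class I a regular step has $d_k\ge\lambda$. In class II we have $d_k\le\sigma\lambda_k$, so (11) and (12) give, for large $n$,

$$\sigma(w,x^k)\le3\sigma^2n\lambda+K\sigma\le\lambda/6 .$$

Of two consecutive regular steps, at least one starts at a point with $\lambda/3\le|s|<\kappa$. There $\kappa\varphi\ge\kappa|s|/2>h(s)$. This step therefore uses $\varphi$ and advances by at least $2\sigma\lambda/3=\lambda/(15\sqrt n)$.

In both classes, then, all but $o(n)$ of the pairs of steps $2i,2i+1$ up to $n$ contain a regular step with the stated advance. Choose $m\in[0.99n,0.995n]$ so that step $m-1$ is of this kind. Put $p=x^m$ and discard the provisional iterates after it. We have $D_m\ge n\lambda/3$ in class I and $D_m\ge\sqrt n\,\lambda/45$ in class II. In either case

$$\lambda D_m\to\infty\quad\text{as }n\to\infty.\tag{13}$$

*Leaving the feasible set.* Put $N=(u,x-p)$, $s'=s-s_m$, $z'=z-z_m$. Let $G=\max\{G_1,G_2,G_3\}$, where $0<\gamma\le\lambda/4$ and

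$$G_1=\gamma-\frac{z'}2-\frac{\sqrt3}2N,\qquad G_2=|z'|-\lambda\Big(s'+\frac1{50}+\frac N4\Big),\qquad G_3=\lambda\Big(s'-\frac1{50}-\frac N4\Big).$$

We check rule 1. At the origin, at the iterates of earlier stages, and at the iterates with $D_k\le D_m/2$, relations (10) and (12) give

$$|s'|,|z'|\le K,\qquad N\ge\tfrac12D_m\sin(\theta_j/2)-K.$$

By (13), $G\le-1$ at these points for large $n$. From each of the remaining iterates with $k<m$ onward, all steps are regular. At such an iterate $z'=0$, $|s'|\le1/100$ and $N=(D_m-D_k)\sin(\theta_j/2)>0$. So $G\le0$ there if $\gamma$ is small, and we adjoin $G$. For large $n$ the old pieces are negative on $B(p,1)$, which contains the remaining iterates of the stage.

At $p$ the active function is $G_1=\gamma>0$. The step from $p$ leads to $s'=0$, $z'=\lambda_m/2$, $N=\sqrt3\lambda_m/2$. Put $l_k=\lambda_k(1+17\lambda^2/16)^{-1/2}$. For $m\le k\le n$ these numbers are nonincreasing and lie in $[0.99\lambda,1.01\lambda]$. A step using $G_2$ moves $z'$ in the direction of zero by $l_k$, increases $s'$ by $\lambda l_k$, and increases $N$ by $\lambda l_k/4$.

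We claim that for $m<k\le n$, as long as $s'\le1/5$, the step uses $G_2$ and

$$\big||z'_k|-l_k/2\big|\le0.02\lambda,\qquad N_k=\frac{\sqrt3}2\lambda_m+\frac{s'_k}4.\tag{14}$$

Indeed, (14) implies $0.47\lambda\le|z'_k|\le0.53\lambda$ and, for small $\lambda$, $N_k\le0.06$. It follows that $G_1<0$, $G_2>0$ and $G_2-G_3=|z'|-2\lambda s'>0$. So the step uses $G_2$, and

$$|z'_{k+1}|-\frac{l_{k+1}}2=-\Big(|z'_k|-\frac{l_k}2\Big)+\frac{l_k-l_{k+1}}2 .$$

The initial deviation is at most $0.01\lambda$. By monotonicity the last terms add up to at most $0.01\lambda$. This proves the claim by induction.

Within $\lambda^{-2}=o(n)$ steps, hence before index $n$, we reach an iterate with $1/6\le s'\le1/5$. On the ball of radius $1/20$ about it,

$$G_3\ge\lambda\Big(\frac16-\frac1{20}-\frac1{50}-\frac{0.11}4\Big)>0.$$

This iterate is at distance at least $1/20$ from $Q$. The next stage starts from it.

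*The final problem.* In class I the point $x^{m-1}$ of stage $j$ is feasible, the old pieces are negative there, and $\varphi(x^{m-1})\le\varphi(x^{k_0})$. So $f(x^{m-1})\le1/j$ by rule 2, and $f^*=0$. In class II all pieces are nonpositive at the origin, which is therefore a solution with $f^*=0$.

It remains to show that the class II problem is well posed. Let $x\in Q$ and $f(x)\to0$. The pieces $h(s)$, $-t$ and the first $\varphi$ give $s\to0$, $t\ge-o(1)$ and $(w_1,x)\ge-o(1)$. Put

$$\hat x=x-se_s-5|s|e_y+\xi e_t,$$

where $\xi\ge0$, $\xi=o(1)$, is chosen so that $(e_t,\hat x)\ge0$ and $(w_1,\hat x)\ge0$. In passing from $x$ to $\hat x$, each $(u_j,\cdot)$ increases by at least $4|s|$. So no piece of $g$ increases, and $\hat x\in Q$. Every $w_j$ is a nonnegative combination of $e_t$ and $w_1$, so $f(\hat x)=0$. Finally, $\|x-\hat x\|\to0$. ∎

For computation, the results mean that the usual steps $\lambda_n=a/\sqrt{n+1}$ give full convergence in finite dimension, and in any dimension when a solution exists, but not for all problems in infinite dimension. One case remains open: for nonmonotone steps and $4\le\dim E<\infty$ we have proved only the sufficient condition of Theorem 1c).
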